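# Optimal Non-Asymptotic Rates for Closed-Loop Identification of Growing Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification of linearly parametrised nonlinear stochastic systems from one closed-loop trajectory. For such systems, Siriya, Zhu, Nešić and Pu bound the least-squares error by a quantity of order $\sqrt{L(t)/t}$, where $L(t)$ is the logarithmic size of the Gramian. Under their regional excitation condition, we construct an estimator whose error is of order $1/\sqrt t+L(t)/t$. Growth up to $\exp(O(\sqrt t))$ therefore does not affect the rate, and for faster sub-exponential growth the previous rate is squared. The result also covers multi-step excitation and trajectories that leave and re-enter the informative region. We prove that least squares cannot attain the new rate, and that no estimator improves on it in the minimax sense, even when the noise distribution is known.

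## 1 Introduction

Estimating the parameters of a possibly unstable plant from one trajectory is a basic step in adaptive control. When the dynamics are linear in the parameters, the usual tool is *regularised least squares* (RLS). Its error depends on two features of the Gramian $G(t)$ of the regressors. The smallest eigenvalue measures excitation, and the log-determinant $L(t)$ measures growth. Bounds of order $\sqrt{L(t)/\lambda_{\min}(G(t))}$ go back to [2], and their non-asymptotic form follows from [3].

Linear growth of $\lambda_{\min}(G(t))$ is commonly obtained from the *block martingale small-ball* (BMSB) condition of [4]. This approach has been applied to linear systems with nonlinear policies [5], bilinear systems [6] and real-analytic systems [7]. The rate $t^{-1/2}$ in [7] relies on uniformly bounded regressors. In [8], the log-determinant is avoided when the conditional laws of the regressors have bounded densities with respect to one fixed distribution, which excludes regressors that drift to infinity.

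The work closest to ours is [1]. It treats nonlinear systems with sub-exponential input-to-state growth and introduces *regional excitation*, a small-ball condition on part of the state space. Its main theorem, combined with this condition, bounds the RLS error by
$$O\left(\sqrt{\frac{n+\ln(1/\delta)+d\ln\beta(t)}{t}}\right). \tag{1}$$
Here $n$ and $d$ are the state and regressor dimensions, $\delta$ is the failure probability, and $\beta(t)$ bounds the Gramian. The bound applies up to a deterministic time before which the trajectory is unlikely to leave the region. It equals $O(\sqrt{\ln t/t})$ under polynomial growth, and it can decay arbitrarily slowly under sub-exponential growth.

Some dependence on growth is to be expected. Least squares is inconsistent for certain explosive linear systems [9, 10, 11]. For general adaptive designs, a logarithmic factor in the Gramian-normalised error is unavoidable for every estimator [12, 13]. Online debiasing methods [12, 14, 15] restore asymptotic normality for such designs, typically at the cost of a larger variance. These results leave open the true cost of growth under small-ball excitation, which we determine here. We make three contributions.

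Firstly, we construct a correction to RLS whose error is
$$O\left(\sqrt{\frac{d+n+\ln(1/\delta)}{N(t)}}+\frac{L(t)}{N(t)}\right), \tag{2}$$
where $N(t)$ counts visits to the informative region. In the setting of (1), $N(t)=t-1$ and $L(t)=O(d\ln\beta(t))$. No bound on the controls, basis functions or open-loop growth is assumed. A version that needs no knowledge of the system constants holds uniformly in time, with an extra $\ln\ln t$ in the first numerator.

Secondly, we show that the estimator has to be changed. There are fixed, globally excited systems satisfying the assumptions of [1] on which RLS has error of order (1).

Thirdly, we prove a minimax lower bound that matches (2) in the horizon and the growth.

Sec. 2 describes the setting, Sec. 3 states the results, and Sec. 4 gives examples. The proofs are in Sec. 5, and Sec. 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|v|_A^2=v^\top Av$. The unit sphere in $\mathbb R^d$ is $\mathcal S^{d-1}$, and $\preceq$ is the semidefinite order. Empty sums are zero.

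## 2 Problem Setup

Following [1], consider
$$\begin{aligned}X(t+1)&=f(X(t),U(t))+\theta_*^\top\psi(X(t),U(t))+W(t+1),\\ U(t)&=\alpha(X(t),S(t),\hat\theta(t-1)),\end{aligned}\tag{3}$$
for $t\in\mathbb N_0$, with $X(0)=x_0\in\mathbb R^n$. The maps $f,\psi,\alpha$ are known and Borel measurable, and $\theta_*\in\mathbb R^{d\times n}$ is unknown. The sequences $W$ and $S$ are the process noise and the exploratory input. Put
$$Z(t)=\psi(X(t-1),U(t-1)),\qquad Y(t)=X(t)-f(X(t-1),U(t-1)),$$
so that $Y(t)=\theta_*^\top Z(t)+W(t)$. For $\gamma>0$, define
$$V(t)=\sum_{s=1}^tZ(s)Z(s)^\top,\qquad G(t)=V(t)+\gamma I,\qquad L(t)=\ln\det(G(t)/\gamma).$$
The RLS estimate is $\hat\theta(t)=G(t)^{-1}\sum_{s=1}^tZ(s)Y(s)^\top$ for $t\ge1$, and is a fixed matrix for $t\le0$.

Let $\mathcal F(t)$ be generated by $W(1),\dots,W(t)$ and $S(0),\dots,S(t)$. Then $Z(t+1)$ is $\mathcal F(t)$-measurable.

**Assumption 1** (Noise). The sequences $W$ and $S$ are i.i.d. and independent of each other. Moreover, $\mathbb E\exp(u^\top W(t))\le\exp(\sigma_w^2|u|^2/2)$ for all $u\in\mathbb R^n$.

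**Definition 1** (Regional excitation [1, Def. 2]). The system is *regionally excited* on a Borel set $\mathcal X$, with constants $c,p>0$, if for all $x\in\mathcal X$, $\vartheta\in\mathbb R^{d\times n}$ and $\zeta\in\mathcal S^{d-1}$,
$$\mathbb P\left(\left|\zeta^\top\psi\big(x+W(1),\alpha(x+W(1),S(1),\vartheta)\big)\right|^2\ge c\right)\ge p.$$
It is *globally excited* if $\mathcal X$ is the whole state space.

We work under a weaker condition, which allows excitation to take $k$ steps to reach all directions.

**Assumption 2** (Intermittent excitation). There are $k\in\mathbb N$, $c>0$, $p\in(0,1]$ and $\mathcal F(j)$-measurable variables $\iota(j)\in\{0,1\}$ such that, for every $j\in\mathbb N_0$ and every $\mathcal F(j)$-measurable unit vector $\zeta$,
$$\frac1k\sum_{i=1}^k\mathbb P\left(|\zeta^\top Z(j+1+i)|^2\ge c\,\middle|\,\mathcal F(j)\right)\ge p\,\iota(j)\quad\text{a.s.}$$
We write $N(t)=\sum_{j=0}^{t-k-1}\iota(j)$.

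**Remark 1.** Regional excitation implies Ass. 2 with $k=1$ and $\iota(j)=\mathbf 1\{X(j+1)-W(j+1)\in\mathcal X\}$. Indeed, $X(j+1)-W(j+1)$ and $\hat\theta(j)$ are $\mathcal F(j)$-measurable, while $(W(j+1),S(j+1))$ is independent of $\mathcal F(j)$. Global excitation gives $N(t)=t-1$. With $\iota\equiv1$ and general $k$, Ass. 2 is the BMSB condition of [4]. A multi-step version of regional excitation was proposed as future work in [1].

Fix $\delta\in(0,1)$ and set
$$R(t)=\sqrt{8\ln(3\cdot5^n/\delta)+4L(t)},\qquad\bar\sigma=\sigma_w+\gamma^{1/2}|\theta_*|.$$
We use the following consequence of [3, Thm. 1], which is derived in the proof of [1, Lem. 3]. Under Ass. 1, with probability at least $1-\delta/3$,
$$\left|G(t)^{1/2}(\hat\theta(t)-\theta_*)\right|\le\sigma_wR(t)+\gamma^{1/2}|\theta_*|\qquad\text{for all }t\in\mathbb N.\tag{4}$$

## 3 Main Results

We construct the estimator in Sec. 3.1 and bound its error in Sec. 3.2. Lower bounds are given in Sec. 3.3.

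### 3.1 A Corrected Estimator

A *tuning* is a pair $(\lambda,K)$ with $\lambda>0$ and $K\ge1$. Given a tuning, let
$$Q(s)=K\lambda I+V(s),\qquad\ell(s)=|Z(s)|^2_{Q(s-1)^{-1}}.$$
Starting from $D(0)=I$, define *instruments* $H(s)\in\mathbb R^d$ and matrices $D(s)\in\mathbb R^{d\times d}$ by
$$H(s)=\frac{D(s-1)^\top Z(s)}{1+(K+1)\ell(s)},\qquad D(s)=D(s-1)-(K+1)Q(s-1)^{-1}Z(s)H(s)^\top.\tag{5}$$
Both are $\mathcal F(s-1)$-measurable.

At time $t$, choose the probability vector $(a_0,\dots,a_t)$ that minimises the norm of $\bar D=\sum_ja_jD(j)$, breaking ties by least Euclidean norm. This is a convex program. The tuning is *accepted at time $t$* if $|\bar D|\le1/2$. In that case, set
$$\tilde\theta_{\lambda,K}(t)=\hat\theta(t)+\frac1\lambda(I-\bar D^\top)^{-1}\sum_{j=0}^ta_j\sum_{s=1}^jH(s)\big(Y(s)-\hat\theta(t)^\top Z(s)\big)^\top.\tag{6}$$
Otherwise, set $\tilde\theta_{\lambda,K}(t)=\hat\theta(t)$. The correction uses recorded data only and does not alter the closed loop.

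Our first result is deterministic. Write $M(j)=\sum_{s=1}^jH(s)W(s)^\top$.

**Proposition 1** (Error of an accepted tuning). If $(\lambda,K)$ is accepted at time $t$, then
$$|\tilde\theta_{\lambda,K}(t)-\theta_*|\le\frac2\lambda\max_{j\le t}|M(j)|+\frac{2}{\sqrt{K\lambda}}\left|G(t)^{1/2}(\hat\theta(t)-\theta_*)\right|.$$

We will see that the first term is of order $\lambda^{-1/2}$ however large the regressors are. The next result shows how large $\lambda$ and $K$ can be.

**Proposition 2** (Acceptance). Suppose Ass. 2 holds. Fix $\delta'\in(0,1)$ and a tuning with $K\lambda\ge\gamma$. With probability at least $1-\delta'$, the tuning is accepted at every time $t$ for which
$$\frac{4\lambda}{c}+6kKL(t)+k\ln\frac{9^dk}{\delta'}\le\frac{pN(t)}{12}.\tag{7}$$

Thus $\lambda$ can be of order $N(t)$, and $K$ of order $N(t)/L(t)$. The usual analysis divides (4) by $\sqrt{N(t)}$, whereas Prop. 1 divides it by $N(t)/\sqrt{L(t)}$.

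**Remark 2.** Correcting least squares by predictably weighted residuals is the decorrelation idea of [14], and (5) tends to the recursion of that paper as $K\to\infty$. Predictable rescaling of the regressors appears in [12], and averaging of iterates is familiar from [16]. Our construction combines the running metric $Q(s)$, the large finite gain $K$ and the averaging in (6). The metric keeps (5) effective for unbounded regressors, and the gain reduces the bias. Averaging is used because our argument shows that $D(j)$ is small only on average over the excited times.

### 3.2 Error Bounds

Let $\kappa_0=(d+n)\ln9+\ln(3/\delta)$. Call a triple of positive numbers $(\nu,\Lambda,\kappa)$ *admissible* if it satisfies the burn-in condition
$$p\nu\ge216\max\{k(\Lambda+\kappa+\ln k),\ \gamma/c\},\tag{8}$$
and define
$$\epsilon(\nu,\Lambda,\kappa)=\frac{\bar\sigma}{\sqrt c}\left(120\sqrt{\frac{\kappa}{p\nu}}+710\,\frac{\sqrt k\,\Lambda}{p\nu}\right).$$
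We have not optimised the numerical constants.

The tuning can also be selected from the data. For $i,m\in\mathbb N_0$, put
$$\lambda_i=\gamma2^i,\qquad K_m=2^m,\qquad\kappa_{im}=\kappa_0+\ln\big((i+1)(i+2)(m+1)(m+2)\big).$$
At time $t$, the candidates are $\hat\theta(t)$ and the estimates $\tilde\theta_{\lambda_i,K_m}(t)$ from accepted tunings with $K_m\le t$. Their respective scores are
$$E_0(t)=\frac{R(t)}{\sqrt{\lambda_{\min}(G(t))}},\qquad E_{im}(t)=4\sqrt{\frac{\kappa_{im}}{\lambda_i}}+\frac{2R(t)}{\sqrt{K_m\lambda_i}}.$$
There are finitely many candidates, by Lem. 1 below. Let $\tilde\theta(t)$ be the one with the smallest score, with ties broken in a fixed order. It depends only on the data, $\gamma$ and $\delta$.

**Theorem 1** (Error bounds with second-order dependence on growth). Suppose Ass. 1 and 2 hold.

(a) Let $(\nu,\Lambda,\kappa_0)$ be admissible, and take $\lambda=cp\nu/144$ and $K=p\nu/(216k\Lambda)$. With probability at least $1-\delta$,
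$$|\tilde\theta_{\lambda,K}(t)-\theta_*|\le\epsilon(\nu,\Lambda,\kappa_0)$$
for every $t$ with $N(t)\ge\nu$ and $L(t)\le\Lambda$.

(b) Let $\kappa(t)=\kappa_0+4\ln\big(2+\log_2((1+c/\gamma)t)\big)$. With probability at least $1-\delta$, both of the following hold. For every $t$ at which $(N(t),L(t)+1,\kappa(t))$ is admissible,
$$|\tilde\theta(t)-\theta_*|\le2\,\epsilon\big(N(t),L(t)+1,\kappa(t)\big).\tag{9}$$
For every $t\in\mathbb N$,
$$|\tilde\theta(t)-\theta_*|\le\frac{\sigma_wR(t)+\gamma^{1/2}|\theta_*|}{\sqrt{\lambda_{\min}(G(t))}}.\tag{10}$$
Inequality (10) does not require Ass. 2.

The bound of [1, Thm. 1] results from inserting upper and lower bounds on the Gramian into the right side of (10). So $\tilde\theta$ retains that guarantee when only persistent excitation is available.

For a direct comparison under regional excitation, suppose Ass. 1–4 and 6 of [1] hold. Besides our Ass. 1, these require sub-exponential input-to-state growth, bounded controls, polynomially bounded basis functions and regional excitation. For $\delta<1/2$, Prop. 1, Lem. 2 and the proof of Prop. 2 in [1] show that, with probability at least $1-\delta$,
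$$\lambda_{\max}(G(t))\le\beta(t)\quad\text{and}\quad N(t)=t-1\qquad\text{for }1\le t\le T_{\rm exc}.\tag{11}$$
In their notation, $\beta(t)=\beta_{\max}(t,\delta,x_0)$ and $T_{\rm exc}=T_{\rm excited}(2\delta,x_0)$. Both are deterministic, $\ln\beta(t)=o(t)$, and $T_{\rm exc}=\infty$ under global excitation.

**Corollary 1** (Sub-exponentially growing systems). In this setting, let $\Lambda(t)=1+d\ln(\beta(t)/\gamma)$. With probability at least $1-2\delta$, for every $t\le T_{\rm exc}$ at which $(t-1,\Lambda(t),\kappa(t))$ is admissible,
$$|\tilde\theta(t)-\theta_*|\le2\epsilon(t-1,\Lambda(t),\kappa(t))=O\left(\sqrt{\frac{d+n+\ln(1/\delta)+\ln\ln t}{t}}+\frac{\Lambda(t)}{t}\right).$$
At any one such time fixed in advance, the estimator in Thm. 1(a) satisfies this bound without the term $\ln\ln t$.

Under global excitation, the rates at a fixed time compare as follows.

| Order of $\ln\beta(t)$ | Bound in [1] | Cor. 1 |
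|---|---|---|
| $\ln t$ | $\sqrt{\ln t/t}$ | $t^{-1/2}$ |
| $t^a$, $0<a\le1/2$ | $t^{-(1-a)/2}$ | $t^{-1/2}$ |
| $t^a$, $1/2<a<1$ | $t^{-(1-a)/2}$ | $t^{-(1-a)}$ |

### 3.3 Lower Bounds

We first show that a sharper analysis of RLS could not give Cor. 1.

**Theorem 2** (Lower bound for RLS). Let $\varphi:\mathbb R\to[0,\infty)$ be continuous and non-decreasing, and vanish on $(-\infty,1]$. Suppose $\varphi(t)=o(t)$ and $\varphi(t+1)-\varphi(t)\le1$ for $t\in\mathbb N$. There is a system with $d=2$ and $n=4$ that satisfies Ass. 1–4 of [1] and is globally excited with $(c,p)=(1/2,1/24)$, such that for every integer $T\ge\gamma$, we have $\mathbb E\operatorname{tr}V(T)\le4Te^{\varphi(T)}$ and
$$\mathbb P\left(|\hat\theta(T)-\theta_*|\ge\frac1{30T}\sum_{t=1}^T\sqrt{\varphi(t+1)-\varphi(t)}-\frac2{\sqrt T}\right)\ge\frac12.$$

Take $\varphi(t)=t^a-1$ for $t\ge1$, where $0<a<1$. This gives one system on which the RLS error is at least of order $T^{-(1-a)/2}$ for all large $T$. On the same system, Thm. 1(a) and Markov's inequality give the rate $T^{-\min(1/2,\,1-a)}$.

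The logarithm under polynomial growth is also real for RLS. Put $T_i=2^{2^i}$ for $i\ge1$. Let $\varphi$ increase linearly by $\ln T_i$ on each interval $[T_i/2,T_i]$ and be constant elsewhere. Then $\varphi(t)\le2\ln(2t)$ for $t\ge1$, while the RLS error at $T_i$ is at least of order $\sqrt{\ln T_i/T_i}$.

We now turn to arbitrary estimators. Let $\mathfrak S(T,\Lambda)$ be the class of systems (3) that satisfy Ass. 1, are globally excited with $(c,p)=(1/2,1/24)$, and have
$$d\le3,\qquad n\le4,\qquad\sigma_w=\gamma=1,\qquad|\theta_*|\le1,\qquad\mathbb E\operatorname{tr}V(T)\le e^{8\Lambda}.$$

**Theorem 3** (Minimax lower bound). Let $T\ge100$ and $\ln T\le\Lambda\le T$. Let $\check\theta$ be any estimator based on the states and controls up to time $T$. It may also depend on $f,\psi,\alpha,x_0$ and the laws of $W$ and $S$. Then some system in $\mathfrak S(T,\Lambda)$ satisfies
$$\mathbb P\left(|\check\theta-\theta_*|\ge\frac16\Big(\frac1{\sqrt T}+\frac\Lambda T\Big)\right)\ge\frac13.$$

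This matches Thm. 1(a) for each fixed $\delta$. On $\mathfrak S(T,\Lambda)$, Markov's inequality gives $L(T)\le\Lambda':=3\ln(1+e^{8\Lambda}/\delta)$ with probability at least $1-\delta$. If $(T-1,\Lambda',\kappa_0)$ is admissible, the error is $O(T^{-1/2}+\Lambda/T)$. Otherwise $T=O(\Lambda)$, and the zero estimator has this accuracy. **The minimax rate is therefore $T^{-1/2}+\Lambda/T$.**

**Remark 3.** The systems used for Thm. 3 depend on $(T,\Lambda)$, and only their first $T$ steps matter. One may append a noise-free clock to the state and, whenever the clock is outside $[0,T)$, set $\psi(x,u)=u$ and set the original coordinates of $f$ to zero. The modified systems give the same information up to time $T$, remain globally excited, and obey a linear input-to-state bound. The lower bound thus also holds within the assumptions of [1].

## 4 Examples

### 4.1 Example 1: Piecewise Affine System with Repeated Visits

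Consider
$$X(t+1)=\theta_1X(t)+\theta_2\mathbf 1\{X(t)\le\bar x\}U(t)+W(t+1),$$
where $0<\theta_1<1$, $\bar x>0$, the controls are i.i.d. uniform on $[-\bar u,\bar u]$, and the noise is non-degenerate Gaussian. These basis functions are regionally excited on $(-\infty,0.9\bar x]$ by [1, Prop. 4]. The time $T_{\rm exc}$ is finite, so the bound of [1] stops improving.

However, $X$ is a positive Harris recurrent chain whose invariant law has full support and a finite second moment. By the ergodic theorem [17], $N(t)$ grows linearly and $L(t)=O(\ln t)$ almost surely. Thm. 1(b) gives the error $O(\sqrt{\ln\ln t/t})$ with probability at least $1-\delta$.

### 4.2 Example 2: Polynomial and Faster Growth

Global excitation and polynomial growth are verified in [1, Sec. 4.2] for a double integrator under any bounded policy with additive uniform exploration. Cor. 1 replaces the rate $\sqrt{\ln t/t}$ obtained there by $t^{-1/2}$ at a fixed time, and by $\sqrt{\ln\ln t/t}$ uniformly in time.

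For faster growth, consider
$$X(t+1)=X(t)+\theta_*^\top\left(\frac{X(t)}{\ln(e+|X(t)|)}+U(t)\right)+W(t+1),$$
where $U(t)$ is a bounded feedback term plus an input uniform on $\{\pm1\}^n$. Global excitation follows from Lem. 4 below, applied conditionally on the process noise.

Put $l(t)=\ln(e+|X(t)|)$ and $b(t)=|\theta_*|(1+|U(t)|)+|W(t+1)|$. Then $l(t+1)\le l(t)+b(t)/l(t)$, so
$$l(t+1)^2\le l(t)^2+2b(t)+b(t)^2.$$
Hence $\mathbb E\max_{s\le t}l(s)^2=O(t)$, and $L(t)=O(\sqrt t)$ at any fixed confidence level. With this estimate, the RLS bound is $O(t^{-1/4})$. Thm. 1(a) gives $O(t^{-1/2})$ for every $\theta_*$.

## 5 Proofs

We use the following facts about nets [18, Secs. 4.2 and 4.4]. The sphere $\mathcal S^{d-1}$ has a $1/4$-net with at most $9^d$ points. When $u$ and $v$ range over such nets, $|A|\le\frac43\max_v|Av|$ and $|A|\le2\max_{u,v}u^\top Av$.

### 5.1 Proofs for the Error Bounds

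We state three supporting lemmas, whose proofs are in Sec. 5.1.1. Throughout, a tuning is fixed and $\mu=K+1$.

**Lemma 1** (Identities for the instruments). For every $j\ge1$, we have $H(j)=D(j)^\top Z(j)$. For every $j\ge0$,
$$\sum_{s=1}^jH(s)Z(s)^\top=\lambda\big(I-D(j)^\top\big)-\frac1KD(j)^\top V(j),\tag{12}$$
$$\sum_{s=1}^jH(s)H(s)^\top\preceq\frac\lambda2I,\qquad|D(j)|\le1,\qquad|V(j)^{1/2}D(j)|\le\sqrt{K\lambda}.\tag{13}$$
Moreover, acceptance at time $t$ implies $\lambda\le4\operatorname{tr}V(t)$.

**Lemma 2** (Noise bound). Under Ass. 1, with probability at least $1-\delta'$,
$$\sup_j|M(j)|\le2\sigma_w\sqrt{\lambda\ln(9^{d+n}/\delta')}.$$

Let $\mathcal W_j=\{j+1,\dots,j+k+1\}$. Call $j$ *calm* if $\det Q(j+k+1)\le(1+1/\mu)\det Q(j)$.

**Lemma 3** (Calm windows). If $j$ is calm, then for every $v\in\mathbb R^d$,
$$\sum_{s\in\mathcal W_j}\big(Z(s)^\top D(j)v\big)^2\le4\sum_{s\in\mathcal W_j}\big(v^\top H(s)\big)^2.$$
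If $K\lambda\ge\gamma$, at most $6kKL(t)$ indices $j\in\{0,\dots,t-k-1\}$ are not calm.

**Proof of Prop. 1.** Let $\Delta=\hat\theta(t)-\theta_*$, so that $Y(s)-\hat\theta(t)^\top Z(s)=W(s)-\Delta^\top Z(s)$. By (12), the inner sum in (6) equals
$$M(j)-\lambda(I-D(j)^\top)\Delta+K^{-1}D(j)^\top V(j)\Delta.$$
After averaging and multiplying by $\lambda^{-1}(I-\bar D^\top)^{-1}$, the middle term becomes $-\Delta$. Therefore
$$\tilde\theta_{\lambda,K}(t)-\theta_*=(I-\bar D^\top)^{-1}\sum_{j=0}^ta_j\left(\frac{M(j)}\lambda+\frac{D(j)^\top V(j)\Delta}{K\lambda}\right).$$
Acceptance gives $|(I-\bar D^\top)^{-1}|\le2$. By (13) and $V(j)\preceq G(t)$,
$$|D(j)^\top V(j)\Delta|\le|V(j)^{1/2}D(j)|\,|V(j)^{1/2}\Delta|\le\sqrt{K\lambda}\,|G(t)^{1/2}\Delta|.$$
The claim follows. The argument is pathwise, so the weights $a_j$ may depend on all the data. ∎

**Proof of Prop. 2.** Fix $v$ in a $1/4$-net of $\mathcal S^{d-1}$ with at most $9^d$ points. Write $D(j)v=|D(j)v|\zeta(j)$ with $\zeta(j)$ an $\mathcal F(j)$-measurable unit vector, and define
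$$\omega(j)=\iota(j)|D(j)v|^2,\qquad q(j)=\frac1k\sum_{i=1}^k\mathbf 1\left\{|\zeta(j)^\top Z(j+1+i)|^2\ge c\right\}.$$
Both lie in $[0,1]$. The first is $\mathcal F(j)$-measurable, and the second is $\mathcal F(j+k)$-measurable.

We first bound $\sum_j\omega(j)q(j)$ from above, pathwise. For calm $j$, Lem. 3 gives
$$kc\,\omega(j)q(j)\le4\sum_{s\in\mathcal W_j}(v^\top H(s))^2.$$
Each $s$ belongs to at most $k+1\le2k$ windows. By (13), the calm indices therefore contribute at most $4\lambda/c$. Every other index contributes at most one. Hence, for all $t$,
$$\sum_{j=0}^{t-k-1}\omega(j)q(j)\le\frac{4\lambda}c+6kKL(t).\tag{14}$$

Next we bound the same sum from below. Let $\eta=1-e^{-1}$. Since $e^{-x}\le1-\eta x$ on $[0,1]$, Ass. 2 gives
$$\mathbb E\left[e^{-\omega(j)q(j)}\,\middle|\,\mathcal F(j)\right]\le1-\eta p\,\omega(j)\le e^{-\eta p\,\omega(j)}.$$
Along each residue class of $j$ modulo $k$, the partial products of $\exp(\eta p\,\omega(j)-\omega(j)q(j))$ thus form a non-negative supermartingale starting at one. Apply Ville's inequality at level $\delta'/(9^dk)$ to each class and each net point, and add the logarithms over the classes. With probability at least $1-\delta'$, for all $t$ and all net points,
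$$\eta p\sum_{j=0}^{t-k-1}\omega(j)\le\sum_{j=0}^{t-k-1}\omega(j)q(j)+k\ln\frac{9^dk}{\delta'}.\tag{15}$$

On this event, let $t$ satisfy (7). Then $N(t)>0$, and (14) and (15) give
$$\frac1{N(t)}\sum_{j=0}^{t-k-1}\iota(j)|D(j)v|^2\le\frac1{12\eta}<\frac9{64}.$$
Let $A=N(t)^{-1}\sum_{j=0}^{t-k-1}\iota(j)D(j)$. By convexity, $|Av|\le3/8$ at every net point, so $|A|\le1/2$. Since $A$ is a convex combination of $D(0),\dots,D(t)$, we have $|\bar D|\le|A|\le1/2$. ∎

**Proof of Thm. 1.** (a) Admissibility gives $K\ge1$ and $\lambda\ge\gamma$. Intersect the event (4) with the events of Lem. 2 and Prop. 2, both taken with $\delta'=\delta/3$. The intersection has probability at least $1-\delta$.

If $N(t)\ge\nu$ and $L(t)\le\Lambda$, each term on the left of (7) is at most $p\nu/36$, so the tuning is accepted. Note that $1\le R(t)\le\sqrt{8\kappa_0}+2\sqrt\Lambda$. Prop. 1 gives
$$|\tilde\theta_{\lambda,K}(t)-\theta_*|\le\bar\sigma\left(4\sqrt{\frac{\kappa_0}\lambda}+\frac{2R(t)}{\sqrt{K\lambda}}\right)\le\bar\sigma\left(10\sqrt{\frac{\kappa_0}\lambda}+4\sqrt{\frac{\Lambda}{K\lambda}}\right).\tag{16}$$
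Substituting $\lambda$ and $K$ proves (a), since $4\sqrt{144\cdot216}<710$.

(b) Apply Lem. 2 and Prop. 2 to each $(\lambda_i,K_m)$ with
$$\delta'=\frac{\delta}{3(i+1)(i+2)(m+1)(m+2)}.$$
These numbers sum to $\delta/3$. Together with (4), all the resulting events hold with probability at least $1-\delta$. We work on their intersection.

Put $\sigma(t)=\sigma_w+\gamma^{1/2}|\theta_*|/R(t)\le\bar\sigma$. By (4), Lem. 2 and Prop. 1, the error of each candidate is at most $\sigma(t)$ times its score. In particular, the selected candidate has error at most $\sigma(t)E_0(t)$. This is (10), and Prop. 2 has not been used.

Now suppose $(\nu,\Lambda,\kappa)=(N(t),L(t)+1,\kappa(t))$ is admissible. By (8), there are $i,m\ge0$ with
$$\frac{cp\nu}{288}<\lambda_i\le\frac{cp\nu}{144},\qquad\frac{p\nu}{432k\Lambda}<K_m\le\frac{p\nu}{216k\Lambda}.$$
Then $2^i\le ct/\gamma$ and $K_m\le t$, so $\kappa_{im}\le\kappa(t)$. As in (a), condition (7) holds, and this tuning provides a candidate. The calculation in (16) gives
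$$\sigma(t)E_{im}(t)\le\bar\sigma\left(10\sqrt{\frac\kappa{\lambda_i}}+4\sqrt{\frac\Lambda{K_m\lambda_i}}\right)\le2\epsilon(\nu,\Lambda,\kappa).$$
The selected score is no larger than $E_{im}(t)$, which proves (9). ∎

**Proof of Cor. 1.** On the event (11), we have $N(t)=t-1$ and $L(t)+1\le\Lambda(t)$. Apply Thm. 1, using that $\epsilon$ and the right side of (8) are non-decreasing in $\Lambda$. ∎

#### 5.1.1 Proofs of Supporting Results

**Proof of Lem. 1.** By (5),
$$D(s)^\top Z(s)=(1+\mu\ell(s))H(s)-\mu\ell(s)H(s)=H(s).$$
It follows that
$$Q(s)D(s)=Q(s-1)D(s)+Z(s)H(s)^\top=Q(s-1)D(s-1)-KZ(s)H(s)^\top.$$
Summing over $s$, transposing and dividing by $K$ gives (12).

Next, substitute $D(s-1)=D(s)+\mu Q(s-1)^{-1}Z(s)H(s)^\top$ and expand to obtain
$$D(s-1)^\top Q(s-1)D(s-1)=D(s)^\top Q(s)D(s)+\big(2\mu-1+\mu^2\ell(s)\big)H(s)H(s)^\top.$$
Summing over $s$ yields
$$D(j)^\top\big(K\lambda I+V(j)\big)D(j)+(2K+1)\sum_{s=1}^jH(s)H(s)^\top\preceq K\lambda I,$$
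which implies all three bounds in (13).

Finally, $|H(s)|\le|Z(s)|$ and $\mu|Q(s-1)^{-1}|\le2/\lambda$. Thus $|D(j)-I|\le2\operatorname{tr}V(t)/\lambda$ for $j\le t$, and the same holds for $\bar D$. Acceptance requires $|\bar D-I|\ge1/2$, which gives the last claim. ∎

**Proof of Lem. 2.** The case $\sigma_w=0$ is trivial, so let $\sigma_w>0$. Fix unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^n$. Since $H(s)$ is $\mathcal F(s-1)$-measurable, the process
$$\exp\left(b\,u^\top M(j)v-\frac{b^2\sigma_w^2}{2}\sum_{s=1}^j(u^\top H(s))^2\right)$$
is a supermartingale for every $b>0$. The sum in the exponent is at most $\lambda/2$, by (13). Ville's inequality with $b=2x/(\sigma_w^2\lambda)$ gives
$$\mathbb P\Big(\sup_ju^\top M(j)v>x\Big)\le\exp\big(-x^2/(\sigma_w^2\lambda)\big).$$
A union bound over two $1/4$-nets completes the proof. ∎

**Proof of Lem. 3.** Write $h(s)=v^\top H(s)$ and $\bar\ell(s)=|Z(s)|^2_{Q(j)^{-1}}$. For positive semidefinite $A$, we have $1+\operatorname{tr}A\le\det(I+A)$. If $j$ is calm, this gives
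$$\sum_{s\in\mathcal W_j}\bar\ell(s)\le\frac{\det Q(j+k+1)}{\det Q(j)}-1\le\frac1\mu.$$
For $r\in\mathcal W_j$, the relation $Q(j)\preceq Q(r-1)$ implies
$$|Q(r-1)^{-1}Z(r)|^2_{Q(j)}\le\ell(r)\le\bar\ell(r).$$
By (5) and the Cauchy–Schwarz inequality, every $s\in\mathcal W_j$ satisfies
$$|(D(j)-D(s))v|^2_{Q(j)}\le\mu^2\Big(\sum_{r\in\mathcal W_j}\bar\ell(r)^{1/2}|h(r)|\Big)^2\le\mu\sum_{r\in\mathcal W_j}h(r)^2.$$
Consequently,
$$\sum_{s\in\mathcal W_j}\big(Z(s)^\top(D(j)-D(s))v\big)^2\le\Big(\sum_{s\in\mathcal W_j}\bar\ell(s)\Big)\,\mu\sum_{r\in\mathcal W_j}h(r)^2\le\sum_{r\in\mathcal W_j}h(r)^2.$$
Since $Z(s)^\top D(s)v=h(s)$, the first claim follows from the triangle inequality.

The second claim is a determinant-counting argument of the kind used in [2, 3]. Each $s$ lies in at most $k+1$ windows, and $K\lambda\ge\gamma$, so
$$\sum_{j=0}^{t-k-1}\ln\frac{\det Q(j+k+1)}{\det Q(j)}\le(k+1)\ln\frac{\det Q(t)}{\det Q(0)}\le(k+1)L(t).$$
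All terms are non-negative. An index that is not calm contributes at least $\ln(1+1/\mu)\ge1/(K+2)$. There are therefore at most $(k+1)(K+2)L(t)\le6kKL(t)$ such indices. ∎

### 5.2 Proofs for the Lower Bounds

In this subsection, $U(t)=S(t)$ is uniform on $\{\pm1\}^d$, and $W(t)=(w_t,0,\dots,0)^\top$ with $w_t$ i.i.d. standard normal. The following lemma shows that every system below is globally excited with $(c,p)=(1/2,1/24)$.

**Lemma 4.** Let $\xi\in\mathbb R^d$ have independent coordinates, each standard normal or uniform on $\{\pm1\}$. Then $\mathbb P(|b+\zeta^\top\xi|^2\ge1/2)\ge1/24$ for all $b\in\mathbb R$ and $\zeta\in\mathcal S^{d-1}$.

**Proof.** The variable $\zeta^\top\xi$ has variance one and fourth moment at most three. The Paley–Zygmund inequality gives $\mathbb P(|\zeta^\top\xi|^2\ge1/2)\ge1/12$. By symmetry, at least half of this probability lies on $\{b\,\zeta^\top\xi\ge0\}$. ∎

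The next proof adapts the mechanism behind the inconsistency results of [9, 10]. Once a common trend is removed, a predictable regressor is correlated with the current noise.

**Proof of Thm. 2.** Put $B(t)=e^{\varphi(t)/2}$ and $g(t)=(B(t)^{-2}-B(t+1)^{-2})^{1/2}\in[0,1]$. Take $\theta_*=0$, $x_0=(0,0,0,1)^\top$ and
$$\begin{aligned}f(x,u)&=\big(0,\ x_2+g(x_3)x_1,\ x_3+1,\ B(x_3+2)\big)^\top,\\ \psi(x,u)&=\big(x_4(x_2+g(x_3)x_1)+u_1,\ x_4+u_2\big)^\top.\end{aligned}$$
The controls are bounded, and $\psi$ is bounded by a quadratic polynomial. From any initial state $x$, the norm of the state at time $t$ is at most
$$t+B(2t)+4|x|+B(2|x|+2)+2\sum_{s=1}^t|w_s|.$$
Since $\ln B(2t)=o(t)$, Ass. 1–4 of [1] hold. From $x_0$, the regressors are
$$Z_1(t)=B(t)\sum_{j=1}^{t-1}g(j)w_j+S_1(t-1),\qquad Z_2(t)=B(t)+S_2(t-1).$$
Telescoping gives $\sum_{j\ge t}g(j)^2\le B(t)^{-2}$. In particular, $\mathbb E|Z(t)|^2\le4B(t)^2$, which proves the bound on $\mathbb E\operatorname{tr}V(T)$.

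Define three vectors in $\mathbb R^{T+2}$:
$$z_1=\big((Z_1(t))_{t\le T},\sqrt\gamma,0\big),\quad z_2=\big((Z_2(t))_{t\le T},0,\sqrt\gamma\big),\quad w=\big((w_t)_{t\le T},0,0\big).$$
The first column of $\hat\theta(T)$ consists of the least-squares coefficients of $w$ on $z_1$ and $z_2$. Let $\Pi$ be the orthogonal projection onto $z_2^\perp$, and put
$$r=\sum_{j=1}^Tg(j)w_j,\qquad F_t=B(t)\sum_{j=t}^Tg(j)w_j,\qquad z=z_1-rz_2.$$
Since $\Pi z=\Pi z_1$, we have $\hat\theta_{11}(T)=w^\top\Pi z/|\Pi z|^2$.

For $t\le T$, the $t$th entry of $z$ is $-F_t+S_1(t-1)-rS_2(t-1)$. Both $\mathbb Er^2$ and $\mathbb EF_t^2$ are at most one, so $\mathbb E|z|^2\le3T+2\gamma\le5T$. The sum $\sum_tF_tw_t$ has mean
$$m=\sum_{t=1}^TB(t)g(t)\ge\frac1{\sqrt2}\sum_{t=1}^T\sqrt{\varphi(t+1)-\varphi(t)},$$
where we used $1-e^{-x}\ge x/2$ on $[0,1]$. Its variance is
$$\sum_{t=1}^TB(t)^2\Big(2g(t)^2+\sum_{j=t+1}^Tg(j)^2\Big)\le2T.$$
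Applying Cauchy–Schwarz to each of the three parts of $w^\top z$ gives $\mathbb E|w^\top z+m|\le(\sqrt2+2)\sqrt T$.

Since $z_2$ is independent of $w$, the variable $w^\top z_2/|z_2|$ has second moment at most one. Thus $\mathbb E|w^\top(I-\Pi)z|\le\sqrt{5T}$, and
$$\mathbb E|w^\top\Pi z+m|\le6\sqrt T.$$
By two applications of Markov's inequality, with probability at least $1/2$ we have both $|w^\top\Pi z|\ge m-24\sqrt T$ and $|\Pi z|^2\le20T$. The stated lower bound follows. ∎

The final proof uses the classical fact that reflecting an autoregressive root in the unit circle only rescales the spectral density [19]. We reflect two roots in opposite directions, so that the scale factors cancel and the noise law is unchanged. Gaussian priors are also used for lower bounds in [12].

**Proof of Thm. 3.** Recall that the total variation distance between $\mathcal N(b,I)$ and $\mathcal N(b',I)$ is at most $|b-b'|/\sqrt{2\pi}$. Every test between two laws at distance at most $v$ has average error probability at least $(1-v)/2$.

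*The term $T^{-1/2}$.* Take $d=n=1$, $f=0$, $\psi(x,u)=u$ and $\theta_*=\pm1/(4\sqrt T)$. Both systems belong to $\mathfrak S(T,\Lambda)$, and their data laws are at distance at most $1/(2\sqrt{2\pi})<1/5$. For one of them, the error is at least $1/(4\sqrt T)$ with probability at least $2/5$.

*The term $\Lambda/T$.* Let $\tau=\Lambda/T\le1$ and $\rho=\sqrt{1+\tau}$. Take $d=3$, $n=4$, $x_0=(0,0,T,T)^\top$ and
$$f(x,u)=(x_2,\ x_1,\ \rho x_3,\ -\rho x_4)^\top,\qquad\psi(x,u)=(x_1,\ x_3+u_2,\ x_4+u_3)^\top.$$
Draw $\xi\sim\mathcal N(0,\tau)$ independently of the noise and inputs. We compare two priors, indexed by $r\in\{\rho,-\rho\}$. Only the first column of $\theta_*$ is non-zero, and it equals
$$(r^{-1}-r,\ \xi/T,\ 0)^\top\ \text{ if }r=\rho,\qquad(r^{-1}-r,\ 0,\ \xi/T)^\top\ \text{ if }r=-\rho.$$
The first entries have opposite signs and magnitude $\tau/\rho\ge\tau/\sqrt2$.

The data are a fixed function of $S$ and $y=(X_1(1),\dots,X_1(T))^\top$. Let $J$ be the $T\times T$ lower shift matrix, $w=(w_1,\dots,w_T)^\top$ and $b_r=(1,r,\dots,r^{T-1})^\top$. The dynamics give
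$$(I+rJ)(I-r^{-1}J)\,y=w+\xi b_r+\frac\xi Ts,\tag{17}$$
where $s\in\{\pm1\}^T$ lists the second or third input coordinate, according to the sign of $r$. Let $\tilde y$ solve (17) without its last term. Conditioning on $(S,\xi)$ shows that the laws of $(S,y)$ and $(S,\tilde y)$ are at distance at most $\mathbb E|\xi|/\sqrt{2\pi T}\le1/\sqrt{2\pi T}$.

We claim that the law of $(S,\tilde y)$ does not depend on the sign of $r$. The centred Gaussian vector
$$(I-rJ)(w+\xi b_r)=(w_1+\xi,\ w_2-rw_1,\ \dots,\ w_T-rw_{T-1})^\top$$
has a tridiagonal covariance matrix, with diagonal $(\rho^2,1+\rho^2,\dots,1+\rho^2)$ and off-diagonal entries $-r$. The vector $\rho(I-r^{-1}J)w$ has the same covariance. Multiply the equation for $\tilde y$ by $I-rJ$ and cancel the invertible factor $I-r^{-1}J$. This shows that $\tilde y$ has the same law as
$$\rho(I-\rho^2J^2)^{-1}w.$$
As $\tilde y$ is independent of $S$, the claim holds.

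The two mixture laws of the data are therefore at distance at most $2/\sqrt{2\pi T}<0.08$. Averaged over $r$ and $\xi$, the probability that $|\check\theta-\theta_*|\ge\tau/\sqrt2$ is at least $0.46$. Since $\mathbb P(|\xi|>3)<0.01$, this probability is at least $1/3$ for some fixed $r$ and some fixed $\xi\in[-3,3]$.

It remains to check that this system lies in $\mathfrak S(T,\Lambda)$. We have $|\theta_*|^2\le1/2+9/T^2\le1$. Expanding in powers of $J$ gives $|(I+rJ)^{-1}|\le T\rho^T$ and $|(I-r^{-1}J)^{-1}|\le T$. The right side of (17) has root mean square norm at most $5\sqrt T\rho^T$, and $\rho^{2T}\le e^\Lambda$. Hence
$$\mathbb E\operatorname{tr}V(T)\le25T^5e^{2\Lambda}+2T(T^2e^\Lambda+1)\le T^6e^{2\Lambda}\le e^{8\Lambda}.$$

Finally, $\max\{1/(4\sqrt T),\ \tau/\sqrt2\}\ge(T^{-1/2}+\tau)/6$, which completes the proof. ∎

## 6 Conclusion

Under small-ball excitation, the growth of a linearly parametrised system contributes $L(t)/t$ to the optimal identification error, while it can contribute $\sqrt{L(t)/t}$ to the error of RLS. A correction based on recursively generated instruments attains the smaller order. Its guarantee depends on the realised growth and on the number of excited times, and it allows multi-step excitation.

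Several questions remain. Our minimax bound is for fixed dimensions and $k=1$, so it does not settle the dependence of the second term on $k$. The constants in Thm. 1 are large, and the gain at moderate horizons has not been assessed. It would also be useful to replace the convex program in Sec. 3.1 by a fully recursive rule suitable for adaptive control.
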